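\documentclass{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\regret}{\mathcal{R}}
\newcommand{\itheta}{\tilde{\theta}}
\newcommand{\target}{\tilde{\chi}}
\newcommand{\ienv}{\tilde{\mathcal{E}}}
\newcommand{\ratio}{\tilde{\Gamma}_{\target,\epsilon}}

\title{Gaussian Imagination by Counting:\\ A Counterexample and a Short Proof of a Corrected Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu, Devraj, Van Roy, and Xu state a regret bound for an agent that treats a Bernoulli bandit as Gaussian. We show that the bound is false in its stated generality: it fails for Thompson sampling with two actions. We then give a short proof of a corrected bound under the same assumptions. The only change is that a KL-divergence between priors is replaced by a finite constant determined by the Gaussian model. The cost of misspecification therefore remains of order $\sqrt{T}$ over $T$ timesteps, now uniformly over true priors. For sufficiently diffuse Gaussian priors, the corrected bound implies the original one with its exact constants. The proof counts the timesteps at which the agent overestimates a mean reward, and needs no auxiliary reward process.
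\end{abstract}

\section{Introduction}

Laplace's rule of succession predicts, after $S$ successes in $N$ trials, a further success with probability $(S+1)/(N+2)$. His prior thus acts as two fictitious trials, one of them successful. A Gaussian prior also credits an action with rewards that were never observed. This paper shows that the amount of fictitious reward controls what a bandit agent loses by treating binary rewards as Gaussian.

\citet{liu2022} call this practice \emph{Gaussian imagination}. Their main result, Theorem~2 of that paper, concerns any agent that satisfies an optimism assumption and a Gaussianity assumption. It asserts that the Bayesian regret in a Bernoulli bandit obeys
\begin{equation}\label{eq:original}
\regret(T)\le\sqrt{\I(\target;\ienv)\,\ratio\,T}+\epsilon T+\gamma\sqrt{2dT}.
\end{equation}
The first two terms form the usual information-ratio bound for the Gaussian bandit. In the third, $\gamma$ is the supremum of the agent's posterior means, and $d$ is the KL-divergence of the true prior from the Gaussian prior.

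\textbf{Inequality \eqref{eq:original} cannot be proved at full strength, because it is false.} Theorem~\ref{th:counter} gives an instance that satisfies both assumptions, in which the regret is at least $150{,}000$ and the right-hand side is below $117{,}000$. No universal multiplicative constant repairs the inequality. What we prove in its place, in Theorem~\ref{th:main}, is \eqref{eq:original} with $d$ replaced by
\[
d_*=\tfrac32\,\A\,(1+\rho/\gamma),
\]
where $\A$ is the number of actions and $\rho<\infty$ bounds the fictitious reward credited to an action. The assumptions are unchanged, the policy is arbitrary, and both priors may be correlated. When the Gaussian prior is diffuse enough, $d_*\le d$ for every true prior, and \eqref{eq:original} follows exactly as stated.

The proof consists of two short lemmas. The first counts overestimates using a Chernoff bound. It takes the place of the auxiliary process, the coupling and symmetry lemmas, Pinsker's inequality, and the KL chain rule in the original argument. The second applies the chain rule of mutual information to a fixed action sequence. It takes the place of a telescoping argument with differential entropies and a posterior computation for singular covariances.

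Both lemmas draw on earlier ideas. The counting and tail integration adapt Step~3 in the proof of Theorem~1 of \citet{bubeck2013}, who build on \citet{audibert2009} and \citet{russo2014}. The fact that Gaussian information gain does not depend on observed rewards is used by \citet{srinivas2010} and \citet{russo2014}. Its application to misspecified rewards, the statement of our second lemma, and the regret decomposition are due to \citet{liu2022}. We know of no other proof of \eqref{eq:original} and of no earlier correction. In related work, \citet{simchowitz2021} study sensitivity to a misspecified prior, and \citet{zhu2026} study diffuse priors in a correctly specified Gaussian bandit.

\section{Bandit Environments}

This section recalls the setting of \citet{liu2022}.

\subsection{Formulation}

The symbol $\A$ denotes both a finite action set and its size. The \emph{real environment} has a random mean vector $\theta\in[0,1]^\A$ with an arbitrary law. Given $\theta$, the rewards $R_{t,a}$ are independent and $\mathrm{Bernoulli}(\theta_a)$. At time $t\ge0$, the agent has seen $H_t=(A_0,R_{1,A_0},\dots,A_{t-1},R_{t,A_{t-1}})$ and uses fresh randomness to draw $A_t\sim\pi(\cdot\mid H_t)$. With $R_*=\max_a\theta_a$, its regret is
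\[
\regret(T)=\sum_{t=0}^{T-1}\E[R_*-R_{t+1,A_t}]=\sum_{t=0}^{T-1}\E[R_*-\theta_{A_t}].
\]

The \emph{imaginary environment} is $\ienv=\mathcal{N}(\itheta,\sigma^2I)$, where $\itheta\sim\mathcal{N}(\mu_0,\Sigma_0)$, $\sigma^2>0$, and $\Sigma_0$ is positive definite. Tildes mark the variables obtained by running $\pi$ in $\ienv$. In particular, $\tilde R_*=\max_a\itheta_a$. The divergence in \eqref{eq:original} is
\[
d=\mathbf{d}_{\mathrm{KL}}\big(\Prob(\theta\in\cdot)\,\big\|\,\Prob(\itheta\in\cdot)\big).
\]

Conditioning on $\tilde H_t=h$ is defined by Bayes' rule with Gaussian densities. It makes sense for every history $h$ with real-valued rewards, and hence on the set $\mathcal{H}$ of histories with binary rewards. For $h$ of length $t$, write
\[
\mu_a(h)=\E[\itheta_a\mid\tilde H_t=h],\qquad
M(h)=\E[\tilde R_*\mid\tilde H_t=h].
\]
Let $N_a(h)$ be the number of plays of $a$ in $h$, and let $S_a(h)$ be the sum of their rewards.

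\subsection{Information Ratio}

A \emph{learning target} is a random variable $\target$ that is independent of the imaginary history given $\ienv$. Since $\ienv$ and $\itheta$ determine each other, $\I(\target;\ienv)=\I(\target;\itheta)$. At history $h$, the regret and the information gain that the agent imagines are
\begin{align*}
\Delta(h)&=\E[\tilde R_*-\tilde R_{t+1,\tilde A_t}\mid\tilde H_t=h]
=M(h)-\sum_a\pi(a\mid h)\mu_a(h),\\
G(h)&=\I(\target;\tilde A_t,\tilde R_{t+1,\tilde A_t}\mid\tilde H_t=h).
\end{align*}
For a tolerance $\epsilon\ge0$, the \emph{Gaussian information ratio} is
\[
\ratio=\sup_h\frac{(\Delta(h)-\epsilon)_+^2}{G(h)},
\]
where $h$ ranges over all histories with real-valued rewards and $0/0=0$. We take $\ratio$ and $\I(\target;\ienv)$ to be finite, reading the bounds as vacuous otherwise.

\section{Gaussian Imagination}

\subsection{Main Theorem}

We keep the two assumptions of \citet{liu2022}.

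\begin{assumption}[Optimism]\label{as:opt}
$\E[M(H_t)]\ge\E[R_*]$ for every $t\ge0$.
\end{assumption}

\begin{assumption}[Gaussianity]\label{as:gauss}
The pair $(\target,\itheta)$ is jointly Gaussian.
\end{assumption}

Two constants of the imaginary environment enter the bound:
\[
\gamma=\sup_{a\in\A,\,h\in\mathcal{H}}\mu_a(h),\qquad
\rho=\sup_{a\in\A,\,h\in\mathcal{H}}\big(N_a(h)\mu_a(h)-S_a(h)\big).
\]
The first is the constant in \eqref{eq:original}. The second measures fictitious reward: it compares the total that the posterior mean attributes to past plays with the total actually received. Neither depends on the policy or on the real environment, and both are finite by Lemma~\ref{le:constants} below.

\begin{theorem}\label{th:main}
Let $d_*=\frac32\A(1+\rho/\gamma)$. Under Assumptions~\ref{as:opt} and~\ref{as:gauss}, for every $\epsilon\ge0$ and $T\ge1$,
\[
\regret(T)\le\sqrt{\I(\target;\ienv)\,\ratio\,T}+\epsilon T+\gamma\sqrt{2d_*T}.
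\]
\end{theorem}

The proof is in Section~\ref{sec:proof}. The bound remains informative when $d=\infty$, as happens whenever the true prior has an atom.

\subsection{Bounding $\gamma$ and $\rho$}

\begin{lemma}\label{le:constants}
Let $\|x\|^2=x^\top\Sigma_0^{-1}x$ and $B=\max_{x\in[0,1]^\A}\|x-\mu_0\|$. Then
\[
1\le\gamma\le\max_a\Big(\mu_{0,a}+B\sqrt{\Sigma_{0,a,a}}\Big),\qquad
0\le\rho\le\sigma^2B\max_a\sqrt{(\Sigma_0^{-1})_{a,a}}.
\]
If $\Sigma_0$ is diagonal, then $\gamma=\max\{1,\max_a\mu_{0,a}\}$ and $\rho=\max_ak_a(\mu_{0,a})_+$, where $k_a=\sigma^2/\Sigma_{0,a,a}$.
\end{lemma}

\begin{proof}
Fix $h\in\mathcal{H}$ and put $\bar r_a=S_a/\max\{N_a,1\}\in[0,1]$. The posterior mean $\mu$ is also the posterior mode, so it minimizes
\[
F(u)=\|u-\mu_0\|^2+\sigma^{-2}\sum_aN_a(u_a-\bar r_a)^2.
\]
Hence $\|\mu-\mu_0\|^2\le F(\bar r)\le B^2$, and $\nabla F(\mu)=0$ gives $N_a\mu_a-S_a=\sigma^2(\Sigma_0^{-1}(\mu_0-\mu))_a$. Both upper bounds follow by Cauchy--Schwarz.

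If $\Sigma_0$ is diagonal, or if $a$ is the only action played in $h$, then
\[
\mu_a=\frac{k_a\mu_{0,a}+S_a}{k_a+N_a},\qquad
N_a\mu_a-S_a=\frac{k_a(N_a\mu_{0,a}-S_a)}{k_a+N_a}.
\]
Taking suprema over $0\le S_a\le N_a$ gives the lower bounds and the diagonal formulas.
\end{proof}

\subsection{Examples Where the Original Bound Holds}

\begin{corollary}\label{co:original}
Under Assumptions~\ref{as:opt} and~\ref{as:gauss}, inequality \eqref{eq:original} holds whenever $d\ge d_*$. In particular, it holds whenever
\begin{equation}\label{eq:diffuse}
\det(2\pi\Sigma_0)^{1/\A}\ge e^{3(1+\rho/\gamma)}.
\end{equation}
Without either condition, \eqref{eq:original} holds with $\gamma$ replaced by a finite constant that depends only on $(\mu_0,\Sigma_0,\sigma^2)$.
\end{corollary}

\begin{proof}
The first claim is immediate from Theorem~\ref{th:main}. Since $\theta$ lies in the unit cube, the data-processing inequality gives
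\[
d\ge d_0:=-\ln\Prob(\itheta\in[0,1]^\A)>0.
\]
The density of $\itheta$ is at most $\det(2\pi\Sigma_0)^{-1/2}$, so $d_0\ge\frac12\ln\det(2\pi\Sigma_0)$, which is at least $d_*$ under \eqref{eq:diffuse}. For the last claim, take the constant $\gamma\sqrt{d_*/d_0}$.
\end{proof}

Every Gaussian model satisfies \eqref{eq:diffuse} once its prior covariance is scaled up enough. Indeed, replacing $\Sigma_0$ by $c\Sigma_0$ multiplies the left-hand side by $c$ and divides the upper bound on $\rho$ in Lemma~\ref{le:constants} by $c$. For diagonal $\Sigma_0$, it suffices that every prior variance be at least $\max\{\sigma^2,65\}$, since then $\rho\le\gamma$ and $130\pi>e^6$.

\section{A Counterexample}

Some restriction on \eqref{eq:original} is necessary. An agent that imagines very noisy rewards is slow to revise its prior. If that prior says the actions are nearly equal, the agent imagines little regret while it incurs a great deal. The divergence $d$ cannot account for this, because it does not involve $\sigma^2$.

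\subsection{Gaussian Thompson Sampling}

Fix $0<s\le1/10$ and an integer $k\ge3/s^2$. Take two actions with independent means
\[
\theta_1\sim\mathrm{Beta}(k-1,1),\qquad\theta_2\sim\mathrm{Beta}(1,k-1),
\]
and set
\[
\mu_0=(1,1),\qquad\Sigma_0=s^2I,\qquad\sigma^2=ks^2,\qquad\epsilon=s,\qquad\target=\itheta+\xi,
\]
where $\xi\sim\mathcal{N}(0,I)$ is independent of everything else. The agent is Gaussian Thompson sampling: $\pi(a\mid h)=\Prob(\tilde A_*=a\mid\tilde H_t=h)$, where $\tilde A_*$ maximizes $\itheta_a$. This instance meets all five conditions that Lemma~1 of \citet{liu2022} offers as sufficient for optimism. We verify optimism independently, through the following comparison, which is proved in Appendix~\ref{app:beta}.

\begin{lemma}\label{le:beta}
Let $X\sim\mathrm{Beta}(\alpha,\beta)$ and $Y\sim\mathcal{N}(\mu,v)$, with $\mu\ge\frac{\alpha}{\alpha+\beta}$ and $v\ge\frac1{4(\alpha+\beta)}$. Then $\E[\max\{X,c\}]\le\E[\max\{Y,c\}]$ for every real $c$.
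\end{lemma}

\begin{theorem}\label{th:counter}
This instance satisfies Assumptions~\ref{as:opt} and~\ref{as:gauss}. The right-hand side of \eqref{eq:original} is at most
\begin{equation}\label{eq:rhs}
sT+\sqrt{2(2\ln k+s^{-2})T},
\end{equation}
whereas $\regret(T)\ge0.15\,T$ for all $T\le ks$. In particular, \eqref{eq:original} fails for $s=1/10$, $k=10^7$, and $T=10^6$.
\end{theorem}

\begin{proof}
At any history, the imaginary means are independent Gaussians with means and variances
\[
\mu_a=\frac{k+S_a}{k+N_a},\qquad v_a=\frac{ks^2}{k+N_a}.
\]
Lemma~\ref{le:constants} gives $\gamma=1$ and $\rho=k$.

\emph{The assumptions.} Gaussianity holds by construction. Given $H_t=h$, the real means are independent, and $\theta_a$ has a beta law with parameter sum $k+N_a$ and mean at most $\mu_a$. Since $ks^2\ge1/4$, Lemma~\ref{le:beta} applies to each action. Replacing the two coordinates one at a time gives $\E[R_*\mid H_t=h]\le M(h)$, and optimism follows.

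\emph{The right-hand side.} At any history with real-valued rewards, let $Z_a=\itheta_a-\mu_a$. By the definition of the policy,
\[
\Delta(h)=\E[Z_{\tilde A_*}\mid\tilde H_t=h]
\le\E[\max\{Z_1,Z_2\}\mid\tilde H_t=h]
=\tfrac12\E\big[|Z_1-Z_2|\bigm|\tilde H_t=h\big]
\le\tfrac12\sqrt{v_1+v_2}<s.
\]
Also $G(h)>0$, because $\target_a$ and $\tilde R_{t+1,a}$ have conditional covariance $v_a>0$. Hence $\ratio=0$. As $\I(\target;\ienv)=\ln(1+s^2)$ is finite, the first term of \eqref{eq:original} vanishes. On the unit square, the density of $\theta$ is at most $k^2$, and that of $\itheta$ is at least $(2\pi s^2)^{-1}e^{-1/s^2}\ge e^{-1/s^2}$. Thus $d\le2\ln k+s^{-2}$, which proves \eqref{eq:rhs}.

\emph{The regret.} At a binary history of length $t\le ks$, we have $1-s\le\mu_a\le1$ and $v_a\ge s^2/2$. With $\Phi$ the standard normal distribution function,
\[
\pi(2\mid h)=\Phi\left(\frac{\mu_2-\mu_1}{\sqrt{v_1+v_2}}\right)\ge\Phi(-1)>0.158.
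\]
Since $A_t$ is independent of $\theta$ given $H_t$, and $k\ge300$,
\[
\E[R_*-\theta_{A_t}]\ge\E\big[\pi(2\mid H_t)(\theta_1-\theta_2)_+\big]\ge0.158\,(1-2/k)>0.15.
\]
For the stated values, $\regret(T)\ge150{,}000$, while \eqref{eq:rhs} is at most $10^5+\sqrt{266\cdot10^6}<117{,}000$.
\end{proof}

\subsection{Consequences}

Take $s=1/m$, $k=m^4$, and $T=m^3$ for an integer $m\ge10$. The regret is at least $0.15\,m^3$, while \eqref{eq:rhs} is $\mathcal{O}(m^{5/2})$. So no constant multiple of the bound in \eqref{eq:original} is valid.

Next take $s=1/10$ and $k=10T\ge300$. The regret exceeds the first two terms of \eqref{eq:original} by at least $T/20$. Any valid replacement for $d$ must therefore be at least $T/800=k/8000$, and ours is $d_*=3(1+k)$. The order of the dependence on $\rho$ in Theorem~\ref{th:main} thus cannot be improved.

The faulty step in \citet{liu2022} is the coupling lemma in their Appendix~E. It asserts that $\itheta_a$ has the same law given $\tilde H_t=h$ as given $H_t^\dagger=h$, for an auxiliary history $H_t^\dagger$ and any binary $h$. In their construction, however, a binary auxiliary reward from action $a$ forces $\itheta_a\in[0,1]$ almost surely, whereas the Gaussian posterior is supported on the whole line.

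\section{Proof of Theorem~\ref{th:main}}\label{sec:proof}

\subsection{Decomposing the Regret}

Let $D_t=\mu_{A_t}(H_t)-\theta_{A_t}$ be the amount by which the agent overestimates the action it selects. By optimism, $\E[R_*-\theta_{A_t}]\le\E[M(H_t)-\theta_{A_t}]=\E[\Delta(H_t)]+\E[D_t]$. Therefore
\begin{equation}\label{eq:split}
\regret(T)\le\underbrace{\E\sum_{t<T}\Delta(H_t)}_{\text{imaginary regret}}+\underbrace{\E\sum_{t<T}D_t}_{\text{overestimation}}.
\end{equation}
We first bound the overestimation.

\begin{lemma}\label{le:count}
For every policy, $\E\sum_{t<T}D_t\le\sqrt{3\gamma(\gamma+\rho)\A T}=\gamma\sqrt{2d_*T}$.
\end{lemma}

\begin{proof}
Condition on $\theta$. Without changing the law of the history, draw an independent i.i.d.\ $\mathrm{Bernoulli}(\theta_a)$ sequence for each action $a$ in advance, and let its $n$th term be the reward of the $n$th play of $a$. Let $S_{a,n}$ be the sum of its first $n$ terms.

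Fix $x>0$ and let $C(x)=\#\{t<T:D_t>x\}$. If $D_t>x$, with $A_t=a$ and $N_a(H_t)=n$, then the definition of $\rho$ gives
\[
S_{a,n}+\rho\ge n\mu_a(H_t)\ge n(\theta_a+x).
\]
Hoeffding's lemma \citep{hoeffding1963} gives $\E\,e^{u(S_{a,n}-n\theta_a)}\le e^{nu^2/8}$ for all real $u$. By Markov's inequality with $u=4x$,
\[
\Prob\big(S_{a,n}+\rho\ge n(\theta_a+x)\big)\le e^{4\rho x-2nx^2}.
\]
Each pair $(a,n)$ arises at no more than one timestep. Comparing the terms with $n\ge1$ to an integral, we get
\[
\E[C(x)]\le\A\sum_{n\ge0}\min\{1,e^{4\rho x-2nx^2}\}\le\A\left(1+\frac{2\rho}{x}+\frac1{2x^2}\right).
\]
Since $D_t\le\gamma$, for $0<\lambda\le\gamma$ we have
\begin{align*}
\E\sum_{t<T}D_t
\le\lambda T+\int_\lambda^\gamma\E[C(x)]\,\mathrm{d}x
&\le\lambda T+\A\left(\gamma-\lambda+2\rho\ln\frac\gamma\lambda+\frac1{2\lambda}\right)\\
&\le\lambda T+\frac{3\gamma(\gamma+\rho)\A}{4\lambda}.
\end{align*}
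The last step uses $\gamma-\lambda\le\gamma^2/(4\lambda)$, $\ln y\le y/e\le3y/8$, and $\gamma\ge1$. The final bound holds trivially for $\lambda>\gamma$ as well. Minimizing it over $\lambda>0$ proves the lemma.
\end{proof}

\subsection{Bounding the Imaginary Regret}

The imagined information gain is governed by the actions alone, so it can be summed one action sequence at a time.

\begin{lemma}\label{le:info}
Under Assumption~\ref{as:gauss}, $\E\sum_{t<T}G(H_t)\le\I(\target;\ienv)$.
\end{lemma}

\begin{proof}
For a deterministic action sequence $a_0,a_1,\dots$, let $Y_{i+1}=\itheta_{a_i}+W_{i+1}$, where the $W_i$ are i.i.d.\ $\mathcal{N}(0,\sigma^2)$ and independent of $(\target,\itheta)$. Define $g(a_{0:t})=\I(\target;Y_{t+1}\mid Y_{1:t})$. By the chain rule and the data-processing inequality, every action sequence satisfies
\begin{equation}\label{eq:path}
\sum_{t<T}g(a_{0:t})=\I(\target;Y_{1:T})\le\I(\target;\itheta).
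\end{equation}

Let $h=(a_0,r_1,\dots,a_{t-1},r_t)$. The policy probabilities cancel in Bayes' rule. So, given $\tilde H_t=h$ and $\tilde A_t=a_t$, the pair $(\target,\tilde R_{t+1,a_t})$ has the law of $(\target,Y_{t+1})$ given $Y_{1:t}=r_{1:t}$. Because $(\target,Y_{1:t+1})$ is jointly Gaussian, changing $r_{1:t}$ only translates this law. Its mutual information therefore equals $g(a_{0:t})$ for every $r_{1:t}$, binary or not. Since $\tilde A_t$ is independent of $\target$ given $\tilde H_t=h$,
\[
G(h)=\sum_{a_t}\pi(a_t\mid h)\,g(a_{0:t}).
\]
The real actions are drawn from the same policy, so $\E[G(H_t)]=\E[g(A_{0:t})]$. Evaluate \eqref{eq:path} at the real action sequence and take expectations.
\end{proof}

By the definition of the information ratio, $\Delta(h)\le\epsilon+\sqrt{\ratio\,G(h)}$. Cauchy--Schwarz and Lemma~\ref{le:info} now give
\[
\E\sum_{t<T}\Delta(H_t)\le\epsilon T+\sqrt{\ratio\,T\;\E\sum_{t<T}G(H_t)}\le\epsilon T+\sqrt{\I(\target;\ienv)\,\ratio\,T}.
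\]
Inserting this bound and Lemma~\ref{le:count} into \eqref{eq:split} proves Theorem~\ref{th:main}. \qed

\section{Conclusion}

The qualitative conclusion of \citet{liu2022} stands: under their assumptions, treating Bernoulli rewards as Gaussian adds $\mathcal{O}(\sqrt T)$ to the information-ratio bound. Their coefficient is valid for sufficiently diffuse Gaussian priors, but not in general. A coefficient that is always valid follows from counting overestimates, and it depends on the fictitious reward supplied by the Gaussian prior rather than on a divergence between priors.

\appendix

\section{Comparing Beta and Gaussian Laws: Proof of Lemma~\ref{le:beta}}\label{app:beta}

Only the counterexample uses this lemma. Comparisons of this kind are due to \citet{osband2019}. The proof below is the standard combination of Gaussian interpolation and Stein's integration by parts; see, for example, \citet{nourdin2013}.

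\begin{proof}
Put $\bar x=\alpha/(\alpha+\beta)$ and $\tau(x)=x(1-x)/(\alpha+\beta)$, so that $\tau\le v$. The beta density $p$ satisfies $(\tau p)'=-(x-\bar x)p$, and $\tau p$ vanishes at $0$ and $1$. Let $Z\sim\mathcal{N}(0,v)$ be independent of $X$. For smooth bounded $\psi$ with bounded derivative, integration by parts gives
\[
\E[(X-\bar x)\psi(X)]=\E[\tau(X)\psi'(X)],\qquad\E[Z\psi(Z)]=v\,\E[\psi'(Z)].
\]
Let $f$ be smooth, increasing, and convex, with $f'$ and $f''$ bounded. For $0\le u\le\pi/2$, set $V_u=\bar x+(X-\bar x)\cos u+Z\sin u$. Applying each identity with the other variable held fixed,
\[
\frac{\mathrm{d}}{\mathrm{d}u}\E[f(V_u)]=\sin u\cos u\;\E\big[(v-\tau(X))f''(V_u)\big]\ge0.
\]
Hence $\E[f(X)]\le\E[f(\bar x+Z)]\le\E[f(Y)]$, where the second inequality uses $\mu\ge\bar x$. Finally, take $f(x)=\eta\ln(e^{x/\eta}+e^{c/\eta})$, which is within $\eta\ln2$ of $\max\{x,c\}$, and let $\eta\downarrow0$.
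\end{proof}

\end{document}
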